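# Perturbed score test screening with a near-minimax number of false positives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score test screening applies to any model defined by an estimating equation. Its existing guarantees require a marginal signal of order $n^{-\kappa}$ for every important covariate, and allow of order $n^{2\kappa}$ false positives. We give an iterative procedure for well-identified estimating equations that needs no marginal signal. With $s$ important coefficients of size at least $n^{-\kappa}$, it retains all of them and, up to logarithmic factors, only $sn^{2\kappa-1}$ others. The estimating function may be discontinuous, need not be a gradient, and may have arbitrarily dependent coordinates. For subexponential coordinates, we prove that the number of false positives and the required signal strength are both minimax optimal up to powers of $\log n$. The guarantees cover a range of signals in which exact selection is impossible. We verify the assumptions for censored quantile regression.

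**Keywords:** Estimating equations; Minimax lower bound; Multiplier bootstrap; Score test; Variable screening

## 1 Introduction

When the number of covariates $p$ far exceeds the sample size $n$, an analysis often begins by discarding most of them. This step should keep all $s$ important covariates and as few others as possible. We ask how well it can be done when the model is specified only through an estimating equation, as is common with censored outcomes or instrumental variables.

Three groups of results bear on this question. Marginal methods examine one covariate at a time (Fan and Lv, 2008; Fan and Song, 2010; He et al., 2013). Among these, the score test screening of Zhao and Li (2014) covers general estimating equations. They proved that if every important covariate has a population marginal score of order at least $n^{-\kappa}$, with $\kappa<1/2$, then all are retained in a set of size $O(\sigma_{\max}^{*2}n^{2\kappa})$. Here $\sigma^*_{\max}$ bounds the norm of the Jacobian. They left the theory of iterative score screening open.

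A second group removes the marginal signal assumption by using a loss function. Sure screening is known for forward regression, the sparse maximum likelihood estimator and iterative screening in linear models (Wang, 2009; Xu and Chen, 2014; Zhang et al., 2018). Concave penalties can recover the support in structured regression models when the smallest nonzero coefficient $b$ is of order $(\log p/n)^{1/2}$ (Loh and Wainwright, 2017; Tan et al., 2022). Chen et al. (2026) obtain support recovery for subgradient methods applied to nonsmooth convex losses.

The third group regularizes the estimating equation itself. Fan and Liao (2014) assume $b\gg s(\log p/n)^{1/2}$. Thresholding an estimator with the usual $\ell_2$ rate, such as that of Belloni et al. (2018), gives sure screening once $b$ is of order $(s\log p/n)^{1/2}$. Gauss and Nagler (2026) prove selection consistency for lasso- and SCAD-penalized continuous estimating functions, assuming $b\gg(s/n)^{1/2}$ when the coordinates have unit variance.

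For general estimating equations, these results require either a marginal signal or coefficients above $(s/n)^{1/2}$. We show that the second barrier is real for exact selection but not for screening. Up to powers of $\log n$, and for subexponential coordinates, sure screening with a small retained set is possible precisely when
$$b\gtrsim(\log p/n)^{1/2}+Ks/n,$$
where $K$ measures the curvature of the population equation. The optimal number of false positives is then $s/(nb^2)$.

The paper has three parts. Section 2.1 gives the procedure and its guarantees. Section 2.2 applies them to two models, including the censored quantile regression that motivated Zhao and Li. Section 3 gives matching lower bounds and shows that their assumptions alone cannot yield our conclusions. Section 4 discusses limitations, and the appendices contain the proofs.

## 2 Perturbed score test screening

### 2.1 Method

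Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $\psi(z,\beta)\in\mathbb R^p$, $p\ge3$, be a known, jointly measurable estimating function for $\beta_0\in\mathbb R^p$. For a set $I$ of observations, called a fold, write
$$U_I(\beta)=|I|^{-1}\sum_{i\in I}\psi(Z_i,\beta),\qquad \bar u(\beta)=\mathrm E\,\psi(Z,\beta).$$
Let $\mathcal M=\{j:\beta_{0j}\ne0\}$ and $s=|\mathcal M|\ge1$. Unmarked norms are Euclidean or spectral.

Assumptions 1–4 are stated in Appendix A. They say that $\|\beta_0\|$ is bounded and that the nonzero coefficients have size at least $b$. The population equation points toward $\beta_0$, with slope between constants $\mu$ and $L$ and curvature at most $K$. Each coordinate of $\psi$ has tails of exponential order $\eta\in(0,1]$.

The procedure consists of two passes on disjoint data. A pass takes a set of $d$ candidate covariates. It fixes all other coefficients at zero and ignores their equations. For constants $C_1,C_2$ chosen in Appendix A.1, put
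$$N=\lceil C_1\log n\rceil,\qquad \alpha=\mu/L^2,\qquad \gamma=\mu b/400,$$
$$\varepsilon=C_2\left[\left\{\frac{\log n\,\log(nd)}{n}\right\}^{1/2}+\frac{\log n\,\{\log(nd)\}^{1/\eta}}{n}\right].$$
A pass uses $2N$ large folds of size $\lfloor n/(8N)\rfloor$ and $N^3$ small folds of size $m=\lfloor n/(4N^3)\rfloor$, all disjoint. It proceeds as follows.

1. Set $\beta^{(0)}=0$. For $k=1,\dots,N$, take a new large fold $J$ and obtain $\beta^{(k)}$ by soft thresholding $\beta^{(k-1)}+\alpha U_J(\beta^{(k-1)})$ at level $\alpha\varepsilon$. Put $\tilde\beta=\beta^{(N)}$ and $\mathcal T=\{j:|\tilde\beta_j|\ge b/2\}$.

2. Repeat the following round $N$ times. Here $\Pi$ sets the coordinates outside the current $\mathcal T$ to zero.

   (a) For each run $a=1,\dots,N$, set $\theta_{a,0}=\Pi\tilde\beta$. For $k=1,\dots,N$, take a new small fold $I_{ak}$ and set
   $$\theta_{a,k}=\theta_{a,k-1}+\alpha\Pi\{U_{I_{ak}}(\theta_{a,k-1})+G_{ak}\},\qquad G_{ak}=\frac1m\sum_{a'<a}\sum_{i\in I_{a'k}}g_{ai}\hat\xi_i .$$
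   The $g_{ai}$ are new independent standard normal variables. The residuals are $\hat\xi_i=\psi(Z_i,\theta_{a',k-1})-U_{I_{a'k}}(\theta_{a',k-1})$ for $i\in I_{a'k}$.

   (b) Take a new large fold $J$ and add to $\mathcal T$ every $j$ with $\max_a|U_{J,j}(\theta_{a,N})|\ge\gamma$.

3. Return $\mathcal T$.

The first pass starts from all $p$ covariates. The second starts from the output of the first and returns $\hat{\mathcal M}$, which is empty if that output is empty. The procedure uses $O(n\log n)$ evaluations of $\psi$ and never estimates a Jacobian.

Step 1 is iterative soft thresholding (Daubechies et al., 2004), and step 2(b) is a score version of conditional screening (Barut et al., 2016). The difficulty is that fitting the retained coefficients can shift the score of a missing covariate by $(s/n)^{1/2}$, which may be far larger than its signal. The perturbations $G_{ak}$ ensure that this error cannot reliably cancel the signal.

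Multiplier perturbations of stochastic approximation were used for inference by Fang et al. (2018). Perturbing an estimate to obtain a constant probability of success is an idea from bandit algorithms (Agrawal and Goyal, 2013; Wan et al., 2023).

Write $\Lambda=(\log n)^{8+2/\eta}$. We require the following signal strength.

**Condition 1.** $\displaystyle b\ge\left(\frac{\Lambda\log p}{n}\right)^{1/2}+\frac{\Lambda\{(\log p)^{1/\eta}+Ks\}}{n}.$

Below, $n_0$ depends only on the fixed constants in Assumptions 1–4.

**Theorem 1.** *Under Assumptions 1–4 and Condition 1, if $n\ge n_0$ then $\mathrm P(\mathcal M\subseteq\hat{\mathcal M})\ge1-1/n$.*

**Theorem 2.** *Under the same hypotheses,*
$$\mathrm P\left(\mathcal M\subseteq\hat{\mathcal M}\ \text{ and }\ |\hat{\mathcal M}\setminus\mathcal M|\le\frac{\Lambda s}{nb^2}\right)\ge1-\frac1n .$$

Theorem 1 covers important covariates whose marginal scores are zero. Theorem 2 gives $|\hat{\mathcal M}|\le s(1+1/\log p)$, and gives $\hat{\mathcal M}=\mathcal M$ when $b^2>\Lambda s/n$.

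To compare with Zhao and Li, take $b\asymp n^{-\kappa}$, $s\asymp n^{\kappa_1}$ and $\log p\le n^{\kappa_2}$. Condition 1 holds for large $n$ if
$$\kappa_2<\min\{1-2\kappa,\ \eta(1-\kappa)\},\qquad\text{and either } K=0\text{ or }\kappa_1<1-\kappa. \tag{1}$$
Since $\|\beta_0\|$ is bounded, $\kappa_1\le2\kappa$. The second requirement is therefore automatic for $\kappa<1/3$. The bound on false positives falls from order $n^{2\kappa}$ to order $\Lambda n^{2\kappa+\kappa_1-1}$. For example, with $\kappa=0.3$ and $\kappa_1=0.5$ it falls from $n^{0.6}$ to $\Lambda n^{0.1}$, although $b\ll(s/n)^{1/2}$.

### 2.2 Examples

First let $Y=X^T\beta_0+\epsilon$, with instruments $W\in\mathbb R^p$ satisfying $\mathrm E(W\epsilon)=0$. Take $\psi=W(Y-X^T\beta)$. Suppose that $\mathrm E(WX^T)$ has norm at most $L$ and that its symmetric part has eigenvalues at least $\mu$. Suppose also that $\epsilon$, each $W_j$, and each $X^Tv$ with $\|v\|=1$ are uniformly sub-Gaussian. Then Assumptions 2–4 hold with $K=0$ and $\eta=1$. The instruments may share common noise factors, so the covariance matrix of $\psi$ may have norm of order $p$.

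Next consider censored quantile regression. Let $T^*$ and $C^*$ be the survival and censoring times, after any monotone transformation. We observe $X$, $Y=\min(T^*,C^*)$ and $\delta=I(T^*\le C^*)$. The conditional $\tau$ quantile of $T^*$ is $X^T\beta_0$. The estimating function of Honoré et al. (2002) is
$$\psi=X\left\{\tau I(Y>X^T\beta)-(1-\tau)\,\delta\, I(Y\le X^T\beta)\frac{\hat S(X^T\beta)}{\hat S(Y)}\right\},$$
with $0/0=0$. Here $\hat S$ is the Kaplan–Meier estimate of $S(t)=\mathrm P(C^*\ge t)$, set to zero after the end of follow-up. Given $2n$ observations, we use half for $\hat S$ and half for screening.

**Corollary 1.** *Suppose Assumption 1 and Assumption 5 of Appendix A.5 hold. If Condition 1 holds with $K$ equal to a constant determined by Assumption 5, then the event in Theorem 2 has probability at least $1-2/n$ for large $n$.*

The range of dimensions in (1) is also wider than the range $\kappa_2<(1-2\kappa)\eta/(\eta+2)$ given by Zhao and Li's tail bound for this model.

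## 3 Limits of screening

Let $\mathcal P(s,b,K)$ be the class of models with at most $s$ important covariates that satisfy Assumptions 1–4 with
$$\mu=1/2,\quad L=3/2,\quad R=1,\quad l_0=2,\quad l_1=\eta=1.$$
Call a procedure *valid* on a class if $\mathrm P(\mathcal M\subseteq\hat{\mathcal M})\ge0.9$ for every member. It may be randomized, and may know $\psi$, $s$, $b$ and $K$.

**Theorem 3.** *Let $p\ge\max(2s,3)$, $9sb^2\le1$ and $0\le K\le1/2$, and consider any procedure valid on $\mathcal P(s,b,K)$. In each case below, some model in the class gives the stated conclusion with probability at least $1/3$.*

*(a) If $nb^2\le\frac12\log p$, then $|\hat{\mathcal M}|>p^{1/2}/4$.*

*(b) If $nb^2>\frac12\log p$ and $b\le Ks/(1024n)$, then $|\hat{\mathcal M}|>p/4$.*

*(c) If $nb^2>\frac12\log p$, then $|\hat{\mathcal M}\setminus\mathcal M|\ge\frac12\lfloor s/(61nb^2)\rfloor$.*

Parts (a) and (b) show that Condition 1 with $\eta=1$ is necessary up to powers of $\log n$. Part (c) matches Theorem 2 to the same accuracy, and rules out consistent exact selection when $s\ge61nb^2$. In the models used for (c), every important covariate has a marginal score of at least $b$. Restoring the marginal signal assumption would therefore not reduce the number of false positives.

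Our assumptions add an identification requirement to those of Zhao and Li, and some such requirement is needed. Take the noiseless equation $(1-\|\beta\|^2)v$, where $v$ has $\lfloor n^{2\kappa}\rfloor$ entries equal to $n^{-\kappa}$ and the rest zero. Each corresponding coordinate vector is a root satisfying their assumptions with $\sigma^*_{\max}\le2$. No procedure can distinguish these roots, so their order $n^{2\kappa}$ cannot be improved under their assumptions alone.

We also bound the tails of the summands, whereas their concentration condition concerns only the average. The next result shows that their condition would not be enough.

**Proposition 1.** *Let $b=n^{-\kappa}$ with $\kappa<1/2$, and let $1-2\kappa<\kappa_1<2\kappa$. Put*
$$\chi=\sum_{k\ge0}\max\{\kappa_1-k(1-2\kappa),0\}.$$
*For large $n$ there is a class of models with $s\asymp n^{\kappa_1}$ and $p\asymp n^{\chi}$ that satisfy Assumptions 1–3 with $K=0$, have $\mathrm{var}\{\psi_j(Z,\beta)\}\le1$, and satisfy*
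$$p\,\mathrm P\Big\{\sup_\beta\|U_{\{1,\dots,n\}}(\beta)-\bar u(\beta)\|_\infty\ge cn^{-\kappa}\Big\}\to0\quad\text{for every }c>0.$$
*Every procedure valid on this class retains of order $n^\chi$ covariates with probability at least $1/3$.*

For $\kappa=0.45$ and $\kappa_1=0.8$ this size is $n^{3.6}$. Under Assumption 4, Theorem 2 gives a size of order $n^{0.8}$.

## 4 Discussion

For well-identified estimating equations, sure screening with $(1+o(1))s$ covariates is possible well below the signal strength needed for exact selection. The minimax number of false positives is $s/(nb^2)$, up to logarithmic factors.

We have not optimized the constants or the powers of $\log n$, and we make no claim about performance in moderate samples. The procedure takes $b$ and the constants of the assumptions as inputs. Unlike Zhao and Li, we keep the slope bound $L$ fixed and treat only averages of independent terms. Our iteration also differs from their projected subgradient iteration, which we do not analyze. Extensions to U-statistics and to growing $L/\mu$ would be useful.

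## A Theoretical properties of perturbed score test screening

The positive constants $\mu<L$, $R$, $K_0$, $l_0$, $l_1$ and $\eta\le1$ are fixed. Everything else may depend on $n$. Let $\mathcal B=\{\beta:\|\beta-\beta_0\|\le R\}$.

**Assumption 1.** $\|\beta_0\|\le R$ and $\min_{j\in\mathcal M}|\beta_{0j}|\ge b$.

**Assumption 2.** There is a function $u$ such that, for all $\beta\in\mathcal B$, $\|\bar u(\beta)-u(\beta)\|\le n^{-1/2}\log n$ and
$$(\beta_0-\beta)^Tu(\beta)\ge\mu\|\beta-\beta_0\|^2,\qquad\|u(\beta)\|\le L\|\beta-\beta_0\|.$$

**Assumption 3.** There are a matrix $A$ and a number $K\in[0,K_0]$ such that $\|u(\beta)+A(\beta-\beta_0)\|\le K\|\beta-\beta_0\|^2$ on $\mathcal B$.

**Assumption 4.** For all $j$, $\beta\in\mathcal B$ and $t>0$, $\mathrm P\{|\psi_j(Z,\beta)-\bar u_j(\beta)|>t\}\le l_0\exp(-l_1t^\eta)$.

The gap between $\bar u$ and $u$ allows for nuisance parameters estimated on separate data. The matrix $A$ need not be symmetric. Assumption 4 concerns one coordinate at one parameter value, so it imposes no continuity in $\beta$ and no restriction on dependence between coordinates.

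### A.1 Preliminaries

Put $\ell=\log n$, $\zeta=\ell n^{-1/2}$ and $\nu^2=s\ell^{5+2/\eta}/n$. Let
$$q=(1-\mu^2/L^2)^{1/2},\quad q_1=\frac{1+q}2,\quad q_2=1-\frac{\mu^2}{25L^2},\quad\delta_0=\frac1{32000}.$$
Choose $C_1$, depending only on $\mu/L$, so that
$$q_1^N\le n^{-2},\qquad q_2^N\le n^{-4},\qquad N\log(1+\delta_0)\ge10\ell. \tag{2}$$
The letter $C$ denotes constants depending only on the fixed constants. All $o(\cdot)$ terms are uniform over the models considered, and $n$ is assumed large.

We use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022) in the following form. If $\bar V$ is the mean of $k$ independent centered variables with the tail bound of Assumption 4, then for $x\ge1$,
$$\mathrm P\big[|\bar V|>C\{(x/k)^{1/2}+x^{1/\eta}/k\}\big]\le2e^{-x}. \tag{3}$$
Taking $x=5\log(nd)$, we can choose $C_2\ge2$ so that, for a large fold $J$ and any $\beta\in\mathcal B$ independent of it,
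$$\mathrm P\{\|U_J(\beta)-\bar u(\beta)\|_\infty>\varepsilon/2\}\le n^{-4}. \tag{4}$$
The norm here is over the $d$ candidates. Note that $\zeta\le\varepsilon/2$.

We also use a consequence of the union bound. The largest absolute value among at most $n^2$ variables with this tail bound, however dependent, has second moment at most $C\ell^{2/\eta}$. It exceeds $C\ell^{1/\eta}$ with probability at most $n^{-4}$.

Condition 1, together with $sb^2\le R^2$, $m\asymp n/\ell^3$ and $\log(nd)\le2\ell\log p$, gives
$$\begin{gathered}N\varepsilon+\zeta+K\nu^2=o(b),\qquad N^2(s\varepsilon^2+\nu^2)=o(sb^2)=o(1),\\ s\ell^{2/\eta}/m^2=o(b^2),\qquad 2s\le n.\end{gathered}\tag{5}$$

We analyze a pass whose candidate set contains $\mathcal M$. Restricting all vectors and $A$ to this set preserves Assumptions 1–4, so we work in $\mathbb R^d$. Letting $\beta\to\beta_0$ along rays in Assumptions 2 and 3 shows that
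$$v^TAv\ge\mu\|v\|^2,\qquad\|A\|\le L,\qquad\text{and hence}\quad\|I-\alpha A\|\le q.$$

For the analysis only, redefine $\psi(z,\beta)$ and $u(\beta)$ as $-A(\beta-\beta_0)$ outside $\mathcal B$. Assumptions 2–4 and inequality (4) then hold for every $\beta$. On the success events below, every point at which $\psi$ is evaluated lies in $\mathcal B$. The modified and original procedures therefore agree on those events.

For a set $\mathcal T$, write $h(\mathcal T)=\|\beta_{0,\mathcal M\setminus\mathcal T}\|$.

**Lemma 1.** *Let $\rho=C_3\varepsilon s^{1/2}$ for a suitable constant $C_3$. With probability at least $1-n^{-2}$, the iterates of step 1 lie in $\mathcal B$, and its output satisfies*
$$\|\tilde\beta-\beta_0\|\le\rho,\qquad|\mathcal T\setminus\mathcal M|\le4\rho^2/b^2,\qquad h(\mathcal T)\le2\rho.$$

*Proof.* By (4), with the stated probability $\|U_J(\beta^{(k-1)})-u(\beta^{(k-1)})\|_\infty\le\varepsilon$ at every step. Let $y=\beta^{(k-1)}+\alpha u(\beta^{(k-1)})$. Expanding the square and using Assumption 2 gives $\|y-\beta_0\|\le q\|\beta^{(k-1)}-\beta_0\|$.

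Soft thresholding gives $|\beta_j^{(k)}|\le|y_j|$ for $j\notin\mathcal M$, and $|\beta^{(k)}_j-y_j|\le2\alpha\varepsilon$ for $j\in\mathcal M$. Thus
$$\|\beta^{(k)}-\beta_0\|\le q\|\beta^{(k-1)}-\beta_0\|+2\alpha\varepsilon s^{1/2}.$$
Since $0\in\mathcal B$ and $\varepsilon s^{1/2}=o(1)$, the iterates remain in $\mathcal B$, and (2) gives the first bound. The other two follow because $|\tilde\beta_j-\beta_{0j}|$ is at least $b/2$ on $\mathcal T\setminus\mathcal M$ and at least $|\beta_{0j}|/2$ on $\mathcal M\setminus\mathcal T$. □

### A.2 Analysis of one round

Call a round *admissible* if at its start
$$\|\tilde\beta-\beta_0\|\le\rho,\qquad|\mathcal T|\le2s,\qquad h=h(\mathcal T)\le2\rho.$$
In this subsection we fix an admissible round and condition on everything that precedes it. Let $H=\mathcal M\setminus\mathcal T$.

Every principal submatrix of $A$ is invertible. Hence there is a unique $\theta^*$ supported on $\mathcal T$ with $\Pi A(\beta_0-\theta^*)=0$. Put $D=\beta_0-\theta^*$ and $c=AD$. Since $c$ vanishes on $\mathcal T$ and $D=\beta_0$ off $\mathcal T$,
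$$\mu\|D\|^2\le D^Tc=\sum_{j\in H}\beta_{0j}c_j\le hL\|D\|,\qquad\text{so}\quad h\le\|D\|\le Lh/\mu. \tag{6}$$

For $i\in I_{ak}$ let $\xi_i=\psi(Z_i,\theta_{a,k-1})-\bar u(\theta_{a,k-1})$. Let $\bar\xi_{ak}$ be their mean, so that $\hat\xi_i=\xi_i-\bar\xi_{ak}$. Define
$$Q=\Pi(I-\alpha A)\Pi,\qquad\Xi_a=-\alpha A\sum_{k=1}^NQ^{N-k}\Pi(\bar\xi_{ak}+G_{ak}).$$

**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-n^{-2}$ on which the following hold.*

*(i) All $\theta_{a,k}$ lie in $\mathcal B$, and $\|U_J(\theta_{a,N})-\bar u(\theta_{a,N})\|_\infty\le\varepsilon$ for all $a$.*

*(ii) The round adds at most $CN(h^2+\nu^2)/b^2$ covariates.*

*(iii) If $h>0$, then $\bar u(\theta_{a,N})=c+\Xi_a+\Delta_a$ with $\max_a\|\Delta_a\|=o(h)$.*

*Proof.* Let $\mathcal G$ be the event that the sup-norm bound in (i) holds and that, for all $j\in\mathcal T$, all $a,k$ and all $i\in I_{ak}$:

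- $|\xi_{ij}|\le C\ell^{1/\eta}$;
- $|\bar\xi_{ak,j}|\le C(\ell/m)^{1/2}$;
- $|G_{ak,j}|$ is at most $(10\ell)^{1/2}$ times its standard deviation given the earlier runs.

By (3), (4), the Gaussian tail bound and a union bound, $\mathrm P(\mathcal G)\ge1-n^{-2}$. On $\mathcal G$, the conditional variance of $G_{ak,j}$ is at most $CN\ell^{2/\eta}/m$. Therefore $\|\Pi(\bar\xi_{ak}+G_{ak})\|\le C\nu$.

Fix $a$, and put $x_k=\theta_{a,k}-\theta^*$ and $r_k=\bar u(\theta_{a,k})+A(\theta_{a,k}-\beta_0)$. Then
$$\bar u(\theta_{a,k})=c-Ax_k+r_k,\qquad x_k=Qx_{k-1}+\alpha\Pi(\bar\xi_{ak}+G_{ak}+r_{k-1}). \tag{7}$$
Moreover, $\|r_k\|\le2K\|x_k\|^2+2K\|D\|^2+\zeta$ and $\|x_0\|\le\rho+\|D\|=o(1)$. Since $\zeta\le\nu$, on $\mathcal G$ we obtain
$$\|x_k\|\le(q+2\alpha K\|x_{k-1}\|)\|x_{k-1}\|+C(h+\nu).$$
As $h+\nu=o(1)$, induction shows that the factor in parentheses stays below $q_1$ and that
$$\|x_k\|\le q_1^k\|x_0\|+C(h+\nu)=o(1).$$
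This proves (i). It also gives $\|\bar u(\theta_{a,N})\|\le C(h+\nu)$. An added covariate has $|\bar u_j(\theta_{a,N})|\ge\gamma-\varepsilon\ge\gamma/2$ for some $a$, which proves (ii).

Solving (7) gives the expansion in (iii), with
$$\Delta_a=-AQ^Nx_0-\alpha A\sum_{k=1}^NQ^{N-k}\Pi r_{k-1}+r_N.$$
We have $\|r_k\|\le C(q_1^k+Kh^2+K\nu^2+\zeta)$. Hence
$$\|\Delta_a\|\le C(Nq_1^N+Kh^2+K\nu^2+\zeta).$$
If $h>0$ then $b\le h=o(1)$, so this is $o(h)$ by (2) and (5). □

The next lemma is the main step. In each run, either the new sampling noise is small compared with the signal and the injected noise, or it enlarges the injected variance of all later runs. The second alternative can occur only $O(\log n)$ times in expectation. This count is a scalar form of the potential argument for linear bandits (Abbasi-Yadkori et al., 2011).

**Lemma 3.** *Fix $j$ with $|c_j|\ge\mu b/2$, and let $E_{aj}=\{|c_j+\Xi_{aj}|\ge|c_j|/40\}$. Then*
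$$N^{-1}\sum_{a=1}^N\mathrm P(E_{aj})\ge0.7-o(1).$$

*Proof.* Let $w_k^T$ be row $j$ of $-\alpha AQ^{N-k}\Pi$. It is nonrandom, is supported on $\mathcal T$, and has norm at most $q^{N-k}$. Write $\Xi_{aj}=W_a+\Gamma_a$, where
$$W_a=\sum_iy_i,\qquad y_i=w_k^T\xi_i/m\quad(i\in I_{ak}),\qquad\Gamma_a=\sum_kw_k^TG_{ak}.$$
Unrestricted sums over $i$ range over the observations of run $a$. Define
$$v_a=m^{-2}\sum_k\sum_{i\in I_{ak}}(w_k^T\hat\xi_i)^2,\qquad\sigma_a^2=c_j^2+\sum_{a'<a}v_{a'}.$$
The quantity $\sigma_a$ is determined by the earlier runs. We bound the probabilities of four events.

*Event 1: $|c_j+\Gamma_a|\le\sigma_a/20$.* Given the earlier runs, $\Gamma_a$ is centered normal with variance $V=\sigma_a^2-c_j^2$. The event confines it to an interval of length $\sigma_a/10$, and is impossible if $V=0$.

If $V\ge\sigma_a^2/4$, the density of $\Gamma_a$ is at most $1/\sigma_a$. If $0<V<\sigma_a^2/4$, the interval lies at distance at least $\sigma_a/2$ from zero. Every centered normal density at $x$ is at most $1/(2|x|)$, so the same bound holds on the interval. Event 1 therefore has probability at most $0.1$.

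*Event 2: $v_a>\delta_0\sigma_a^2$.* Each occurrence makes $\sigma_{a+1}^2>(1+\delta_0)\sigma_a^2$. The number of occurrences is thus at most $\log(\sigma_{N+1}^2/c_j^2)/\log(1+\delta_0)$. Since $\mathrm Ev_a\le\mathrm E\sum_iy_i^2\le Cs/m$,
$$\mathrm E\sigma_{N+1}^2/c_j^2\le1+C\nu^2/b^2\le n.$$
By Jensen's inequality and (2), the expected number of occurrences is at most $N/10$. The probability of Event 2, averaged over $a$, is at most $0.1$.

*Event 3: $\sum_iy_i^2-v_a>\delta_0\sigma_a^2$.* The left side equals $m^{-1}\sum_k(w_k^T\bar\xi_{ak})^2$. Its mean is at most $Cs/m^2=o(c_j^2)$ by (5). Since $\sigma_a^2\ge c_j^2$, Event 3 has probability $o(1)$.

*Event 4: $|W_a|>\sigma_a/40$ and $\sum_iy_i^2\le2\delta_0\sigma_a^2$.* Condition on the earlier runs and on the multipliers of run $a$. Reveal the observations of run $a$ one at a time, fold by fold. Because $\theta_{a,k-1}$ is known before $I_{ak}$ is revealed, the $y_i$ are martingale differences.

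Stop their sum when the running sum of squares first exceeds $2\delta_0\sigma_a^2$, or at the end of the run. The stopped sum has conditional second moment at most
$$2\delta_0\sigma_a^2+\mathrm E\max_iy_i^2\le2\delta_0\sigma_a^2+Cs\ell^{2/\eta}/m^2=\{2\delta_0+o(1)\}\sigma_a^2 .$$
On Event 4 the stopped sum equals $W_a$. Chebyshev's inequality bounds the probability by $3200\delta_0+o(1)=0.1+o(1)$.

If none of Events 2–4 occurs, then $|W_a|\le\sigma_a/40$. If Event 1 also fails, then $|c_j+\Xi_{aj}|\ge\sigma_a/40\ge|c_j|/40$. □

The last lemma combines this with the usual progress inequality for greedy selection (see, for example, Shalev-Shwartz et al., 2010). Here that inequality is (6), which needs no loss function.

**Lemma 4.** *If $\mathcal T'$ is the retained set after the round, then $\mathrm E\,h(\mathcal T')^2\le q_2h^2$.*

*Proof.* We may assume $h>0$. Let $H_1=\{j\in H:|c_j|\ge\mu b/2\}$. Since $|\beta_{0j}|\ge b$ on $H$, we have $\sum_{j\in H\setminus H_1}|\beta_{0j}c_j|\le\mu h^2/2$. By (6),
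$$\sum_{j\in H_1}|\beta_{0j}c_j|\ge\mu\|D\|^2/2. \tag{8}$$

Let $H'=H\cap\mathcal T'$. Suppose $j\in H_1\setminus H'$ and $\mathcal G\cap E_{aj}$ occurs. Then
$$|\bar u_j(\theta_{a,N})|\le\gamma+\varepsilon\le2\gamma\le|c_j|/100,$$
so $|\Delta_{aj}|\ge|c_j|/100$. Splitting the sum according to whether $j\in H'$ and applying the Cauchy–Schwarz inequality gives
$$\sum_{j\in H_1}|\beta_{0j}c_j|\,I(\mathcal G\cap E_{aj})\le L\|D\|\,\|\beta_{0,H'}\|+100h\|\Delta_a\|I(\mathcal G).$$

Average over $a$ and take expectations. Lemmas 2 and 3 give $N^{-1}\sum_a\mathrm P(\mathcal G\cap E_{aj})\ge1/2$ for $j\in H_1$. With (8), this yields
$$\mu\|D\|^2/4\le L\|D\|\,\mathrm E\|\beta_{0,H'}\|+o(h^2).$$
Since $\|D\|\ge h$, it follows that $\mathrm E\|\beta_{0,H'}\|\ge\mu h/(5L)$. Finally, $h(\mathcal T')^2=h^2-\|\beta_{0,H'}\|^2$, and Jensen's inequality completes the proof. □

### A.3 Proof of Theorem 1

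Consider one pass, and let $\mathcal T_t$ be the retained set after $t$ rounds. Let $\mathcal G_t$ be the intersection of the event of Lemma 1 with the events $\mathcal G$ of the first $t$ rounds. The quantity $h(\mathcal T_t)$ is nonincreasing. By induction using Lemmas 1 and 2 and (5), on $\mathcal G_t$ we have
$$|\mathcal T_t\setminus\mathcal M|\le\frac{4\rho^2+CtN(\rho^2+\nu^2)}{b^2}\le\frac{CN^2(s\varepsilon^2+\nu^2)}{b^2}\le s, \tag{9}$$
so the next round is admissible. Hence $\mathrm P(\mathcal G_N)\ge1-(N+1)n^{-2}$, and Lemma 4 gives
$$\mathrm E\{h(\mathcal T_t)^2I(\mathcal G_t)\}\le q_2\,\mathrm E\{h(\mathcal T_{t-1})^2I(\mathcal G_{t-1})\}.$$

If $\mathcal M\not\subseteq\mathcal T_N$ then $h(\mathcal T_N)\ge b$. Markov's inequality and (2) give
$$\mathrm P(\mathcal G_N,\ \mathcal M\not\subseteq\mathcal T_N)\le q_2^NR^2/b^2\le n^{-2}.$$
Thus, with probability at least $1-1/(2n)$, the pass retains $\mathcal M$ and satisfies (9). Apply this to the first pass and then, conditionally on its success, to the second. □

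### A.4 Proof of Theorem 2

Work on the event that both passes succeed. By (9), the second pass has $d\le2s\le n$ candidates. In that pass $\varepsilon^2\le C\ell^2/n$, so $s\varepsilon^2\le C\nu^2$. Applying (9) to the second pass gives
$$|\hat{\mathcal M}\setminus\mathcal M|\le\frac{CN^2\nu^2}{b^2}\le\frac{Cs\ell^{7+2/\eta}}{nb^2}\le\frac{\Lambda s}{nb^2}.\qquad\square$$

### A.5 Verifying the assumptions for censored quantile regression

Let $F(\cdot\mid X)$ and $f(\cdot\mid X)$ be the conditional distribution function and density of $T^*$.

**Assumption 5.** There are fixed constants $c_0,C_0>0$ such that the following hold.

(i) The density $f(\cdot\mid X)$ is bounded by $C_0$ and is $C_0$-Lipschitz. It is at least $c_0$ within distance $c_0$ of $X^T\beta_0$.

(ii) The censoring time is independent of $(T^*,X)$ and has density at most $C_0$. It is bounded above by a known end of follow-up $t_0$, and $\mathrm P(T^*>t_0)\ge c_0$.

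(iii) For all $j$ and $t>0$, $\mathrm P(|X_j|>t)\le l_0\exp(-l_1t^\eta)$. For all unit vectors $v$ and all $\beta\in\mathcal B$, $\mathrm E(X^Tv)^4\le C_0$ and $\mathrm E\{S(X^T\beta)(X^Tv)^2\}\ge c_0$.

*Proof of Corollary 1.* Bitouzé et al. (1999) proved that, for an absolute constant $C$ and all $x>0$, the Kaplan–Meier estimator satisfies
$$\mathrm P\Big\{n^{1/2}\sup_t\mathrm P(T^*>t)\,|\hat S(t)-S(t)|>x\Big\}\le2.5\exp(-2x^2+Cx).$$
By (ii), $\|\hat S-S\|_\infty\le C(\ell/n)^{1/2}$ with probability at least $1-1/n$. Condition on such an $\hat S$.

For $y\le t$, the ratio $\hat S(t)/\hat S(y)$ lies in $[0,1]$. Thus $|\psi_j|\le|X_j|$, and Assumption 4 holds with adjusted constants. If also $S(y)>0$, then
$$\left|\frac{\hat S(t)}{\hat S(y)}-\frac{S(t)}{S(y)}\right|\le\frac{2\|\hat S-S\|_\infty}{S(y)}.$$
Let $u$ be the mean of $\psi$ with $S$ in place of $\hat S$. Conditioning on $X$ gives
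$$u(\beta)=-\mathrm E\big[X\,S(X^T\beta)\{F(X^T\beta\mid X)-\tau\}\big].$$
Since $\mathrm E\{\delta/S(Y)\mid X\}\le1$, every unit vector $w$ satisfies
$$|w^T\{\bar u(\beta)-u(\beta)\}|\le2\|\hat S-S\|_\infty\mathrm E|X^Tw|\le\zeta.$$

Write $\beta-\beta_0=tv$ with $\|v\|=1$ and $0\le t\le R$, and put $x=tX^Tv$. Let
$$A=\mathrm E\{S(X^T\beta_0)f(X^T\beta_0\mid X)XX^T\}.$$
The bounds on $f$, and the Lipschitz properties of $f$ and $S$, give
$$|w^Tu(\beta)|\le C\,\mathrm E|X^Tw||x|\le Ct,\qquad|w^T\{u(\beta)+tAv\}|\le C\,\mathrm E|X^Tw|x^2\le Ct^2.$$
These provide $L$ and $K$.

Finally, $x\{F(X^T\beta\mid X)-\tau\}$ is nonnegative. When $|X^Tv|\le M$, it is at least $c_0\min\{1,c_0/(RM)\}x^2$. Taking $M^2=2C_0/c_0$, part (iii) gives
$$\mathrm E\{S(X^T\beta)(X^Tv)^2I(|X^Tv|\le M)\}\ge c_0-C_0/M^2=c_0/2.$$
This provides $\mu$, and Theorem 2 applies. □

## B Proofs of the lower bounds

Every construction has $\psi(z,\beta)=z-\Phi(\beta)$ for a known map $\Phi$, and $\mathrm EZ=\Phi(\beta_0)$. Thus $u(\beta)=\bar u(\beta)=\Phi(\beta_0)-\Phi(\beta)$. Let $e_j$ denote the coordinate vectors.

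We use one linear map twice. If the vectors $a_1,v_1,a_2,v_2,\dots$ are orthonormal, then
$$A=I+\tfrac12\sum_i(a_iv_i^T+v_ia_i^T)\quad\text{satisfies}\quad A(a_i-2v_i)=-\tfrac32v_i, \tag{10}$$
and its eigenvalues lie in $[1/2,3/2]$.

### B.1 Proof of Theorem 3

*(a)* This is the standard argument for a sparse normal mean. Take $\Phi(\beta)=\beta$, $\beta_0=be_j$ and $Z\sim N(\beta_0,I)$. Let $f_j$ be the likelihood ratio of the sample against mean zero, so that $\mathrm E_0f_j^2=e^{nb^2}\le p^{1/2}$. By the Cauchy–Schwarz inequality,
$$\frac1p\sum_j\mathrm E_0\{f_jI(j\in\hat{\mathcal M},\,|\hat{\mathcal M}|\le p^{1/2}/4)\}\le\left(p^{1/2}\cdot\frac{p^{1/2}}{4p}\right)^{1/2}=\frac12.$$
Validity gives the conclusion for some $j$, with probability at least $0.4$.

*(b)* We use separated bumps, as in lower bounds for estimating smooth functionals (Nemirovski, 2000), and attach them to covariates at random. Let $k=s-1$ and $r=2(b/K)^{1/2}$. The hypotheses give $Kb\le1/6$ and $Ksb>512\log p$. Hence $k\ge s/2>1500\log p$ and $Kkb\ge16$.

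By the Gilbert–Varshamov bound, there is a set $\Omega\subseteq\{-1,1\}^k$ with $|\Omega|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. The points
$$\theta_\omega=2b\mathbf 1+2rk^{-1/2}\omega,\qquad\omega\in\Omega,$$
are at least $2r$ apart and have entries in $[b,3b]$.

Give each $\omega$ a label $j(\omega)$ among the last $p'=p-k$ coordinates. Let $\varphi(x)=\max(1-\|x\|^2,0)^2$, and set
$$\Phi(\beta)=\beta-b\sum_{\omega\in\Omega}\varphi\{(\beta_{1:k}-\theta_\omega)/r\}\,e_{j(\omega)}.$$
The gradient of $\varphi$ has norm at most 2 and is 8-Lipschitz, and the bumps are nonzero on disjoint balls. The subtracted term therefore has Lipschitz constant at most $2b/r\le1/2$. Its Jacobian has Lipschitz constant at most $8b/r^2=2K$. Assumptions 2 and 3 follow.

In model $\omega$, let $\beta_0=(\theta_\omega,0)+be_{j(\omega)}$ and $Z\sim N(\Phi(\beta_0),I)$. This model belongs to $\mathcal P(s,b,K)$. Its mean $\Phi(\beta_0)=(\theta_\omega,0)$ does not depend on the labels. The sample likelihood ratio $f_\omega$ against the mean $(2b\mathbf 1,0)$ satisfies
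$$\mathrm E_0f_\omega^2=e^{16nb/K}\le e^{k/32}.$$
Put
$$\bar f=\frac1{|\Omega|}\sum_\omega f_\omega,\qquad\bar f_j=\frac{p'}{|\Omega|}\sum_{\omega:\,j(\omega)=j}f_\omega .$$
If the labels are independent and uniform, then $\bar f_j$ has mean $\bar f$ over the labels. The expected value of $\mathrm E_0(\bar f_j-\bar f)^2$ is at most $p'e^{k/32}/|\Omega|\le1/225$. We can therefore fix labels for which $\sum_j\mathrm E_0|\bar f_j-\bar f|\le p'/15$.

For these labels,
$$\frac1{|\Omega|}\sum_\omega\mathrm P_\omega\{j(\omega)\in\hat{\mathcal M},\,|\hat{\mathcal M}|\le p'/2\}=\frac1{p'}\sum_j\mathrm E_0\{\bar f_jI(j\in\hat{\mathcal M},\,|\hat{\mathcal M}|\le p'/2)\}\le\frac12+\frac1{15}.$$
By validity, some $\omega$ has $\mathrm P_\omega(|\hat{\mathcal M}|>p'/2)\ge1/3$. Since $p'\ge p/2$, this proves (b).

*(c)* Let $k=\lceil57nb^2\rceil$ and $t=\lfloor s/(61nb^2)\rfloor$. We may assume $t\ge1$. Since $nb^2>1/2$, we have $t(k+1)\le s$.

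Choose disjoint blocks $B_1,\dots,B_t$ of $k$ coordinates, and $t$ further coordinates $j_1,\dots,j_t$. Apply (10) with $a_i=e_{j_i}$ and $v_i=k^{-1/2}\mathbf 1_{B_i}$. Take
$$\Phi(\beta)=A\beta,\qquad Z=A\beta_0+\sum_ig_i\mathbf 1_{B_i},$$
where the $g_i$ are independent standard normal variables.

In the baseline model, $\beta_0$ equals $3b$ on the blocks and zero elsewhere. In model $i$, add $b(a_i-2v_i)$ to this vector, which makes $j_i$ important. All these models belong to the class. Because $A-I$ and $\beta_0$ have nonnegative entries, they also satisfy $u_j(0)\ge b$ on $\mathcal M$.

By (10), the Kullback–Leibler divergence between the samples under model $i$ and the baseline is $9nb^2/(8k)$. Pinsker's inequality bounds their total variation distance by $0.1$. A valid procedure therefore retains each $j_i$ with probability at least $0.8$ under the baseline. By Markov's inequality, it retains at least $t/2$ of these unimportant covariates with probability at least $0.6$. □

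### B.2 Proof of Proposition 1

Let $k^*\ge1$ be the largest $k$ with $\kappa_1>k(1-2\kappa)$. Choose powers of two $s_k\asymp n^{\kappa_1-k(1-2\kappa)}$, for $0\le k\le k^*$, such that $s_k/s_{k-1}\le1/(100nb^2)$.

Arrange the coordinates in a tree of disjoint blocks. A block at depth $k$ has $s_k$ coordinates and, if $k<k^*$, has $s_k-1$ children. The leaves contain $s_{k^*}\prod_{k<k^*}(s_k-1)\asymp n^\chi$ coordinates, and $p$ has the same order.

Give each block an orthonormal Hadamard basis that contains the positive constant vector. Pair the constant vector of each child with a distinct nonconstant basis vector of its parent. Use these pairs as the $(a,v)$ in (10), and take $\Phi(\beta)=A\beta$.

Let $y$ equal $2b$ on the root block and zero elsewhere, so that $Ay=y$. For a path from the root to a leaf, with pairs $(a_k,v_k)$, set
$$\beta_0=y+2b\sum_{k=1}^{k^*}s_k^{1/2}(a_k-2v_k).$$
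For large $n$, its entries lie in $[b,3b]$ on the blocks of the path and vanish elsewhere. Thus $s\asymp n^{\kappa_1}$ and $\|\beta_0\|\to0$.

By (10), $\Delta=A\beta_0-y=-3b\sum_ks_k^{1/2}v_k$. The $v_k$ have disjoint supports and entries $\pm s_{k-1}^{-1/2}$ on them, so $\|\Delta\|_\infty\le0.3n^{-1/2}$.

We hide this shift in a rare event, as in lower bounds for heavy-tailed means (Devroye et al., 2016). Let $Z=y+10nB\Delta$, where $B$ is Bernoulli with mean $1/(10n)$. Then $\mathrm EZ=A\beta_0$ and $\mathrm{var}(Z_j)\le0.9$. For every $\beta$,
$$U_{\{1,\dots,n\}}(\beta)-\bar u(\beta)=\Big(10\sum_iB_i-1\Big)\Delta .$$
Since $\mathrm P(\sum_iB_i\ge x)\le2e^{-x}$ and $p$ is polynomial in $n$, the stated concentration condition holds.

In every model, all observations equal $y$ with probability at least $0.9$. On this sample, a valid procedure must retain any given leaf block with probability at least $0.8$. It then retains at least half of the leaf blocks with probability at least $0.6$. The unconditional probability is at least $0.54$. □

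## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* **24**.

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *Proceedings of the 30th International Conference on Machine Learning*.

Barut, E., Fan, J., and Verhasselt, A. (2016). Conditional sure independence screening. *Journal of the American Statistical Association* **111,** 1266–1277.

Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C., and Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Bitouzé, D., Laurent, B., and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'Institut Henri Poincaré (B)* **35,** 735–763.

Chen, X., Fu, O., Tu, J., and Zhang, Y. (2026). Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534.

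Daubechies, I., Defrise, M., and De Mol, C. (2004). An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Communications on Pure and Applied Mathematics* **57,** 1413–1457.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *The Annals of Statistics* **44,** 2695–2725.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. *The Annals of Statistics* **42,** 872–917.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Ser. B* **70,** 849–911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics* **38,** 3567–3604.

Fang, Y., Xu, J., and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *Journal of Machine Learning Research* **19**.

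Gauss, J. and Nagler, T. (2026). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395, version of August 2026.

He, X., Wang, L., and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics* **41,** 342–369.

Honoré, B., Khan, S., and Powell, J. L. (2002). Quantile regression under random censoring. *Journal of Econometrics* **109,** 67–105.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Information and Inference* **11,** 1389–1456.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics* **45,** 2455–2482.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Springer.

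Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* **20,** 2807–2832.

Tan, K. M., Wang, L., and Zhou, W.-X. (2022). High-dimensional quantile regression: convolution smoothing and concave regularization. *Journal of the Royal Statistical Society, Ser. B* **84,** 205–233.

Wan, R., Wei, H., Kveton, B., and Song, R. (2023). Multiplier bootstrap-based exploration. arXiv:2302.01543.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association* **104,** 1512–1524.

Xu, C. and Chen, J. (2014). The sparse MLE for ultrahigh-dimensional feature screening. *Journal of the American Statistical Association* **109,** 1257–1269.

Zhang, N., Jiang, W., and Lan, Y. (2018). On the sure screening properties of iteratively sure independence screening algorithms. arXiv:1812.01367.

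Zhao, S. D. and Li, Y. (2014). Score test variable screening. *Biometrics* **70,** 862–871.
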